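# Cutoff for the Rectangle Loop and Swap Algorithms on Dense Binary Matrices with Unequal Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many iterations the Rectangle Loop algorithm and the swap algorithm need to randomize a large dense $m\times n$ binary matrix. We assume that $\log m\asymp\log n$ and that the margins are those of a real matrix with entries bounded away from $0$ and $1$. For either algorithm the spectral gap is $(1+o(1))\Lambda/(mn)$, where $\Lambda$ is the lowest eigenvalue of an explicit problem of dimension $(m-1)(n-1)$. The chain mixes from every initial matrix within $(1+o(1))\,mn\log(mn)/(2\Lambda)$ iterations. If moreover no row or column sum is isolated from the others, there is cutoff at this time. For asymptotically equal margins with fixed filled portion $\bar p\in(0,1)$, the Rectangle Loop algorithm needs asymptotically $\frac18mn\log(mn)$ iterations, and the swap algorithm needs $1/(\bar p(1-\bar p))$ times as many.

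## 1 Introduction

A record of which species live on which islands is a binary matrix. To decide whether a pattern in it is more than chance, ecologists compare it with uniformly random binary matrices having the same row and column sums [CDHL05]. The same null model is used in psychometrics and for bipartite networks.

The random matrices usually come from a Markov chain, classically the swap algorithm [BC89]. Wang [Wan20] introduced the Rectangle Loop algorithm and proved that it dominates the swap algorithm in Peskun's order [Pes73]. This order does not say how large the gain is, or when to stop. Wang studied both questions by simulation and asked for sharp bounds on the convergence speed.

Earlier results fall into two groups. The first gives polynomial bounds for general margins. Fu, Qin and Wang [FQW26] proved the conjecture of Kannan, Tetali and Vempala [KTV99] by showing that the swap chain always has relaxation time $O((mn)^2)$. This is sharp for the worst margins, and gives mixing time $O((mn)^3)$. See [NWZ26] for an application to a sampler with longer loops.

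The second group gives sharp results in special cases. Cutoff is classical for random transpositions and for the Bernoulli–Laplace urn [DS81, DS87], which correspond to permutation matrices and to matrices with two rows. Tikhomirov and Youssef found the order of the relaxation time for sparse regular margins, and of the mixing time for fixed degree [TY23, TY24]. Robertson [Rob26] treated irregular graphs of small maximum degree. Closest in spirit is the work of Kortchemski, Bušić and Massoulié [KBM26]. They prove cutoff, at a time given by a linearized differential equation, for a projection of fixed dimension of a switch chain on matchings.

In this paper we treat dense, unequal margins, under the assumptions of Definition 1, and the law of the whole matrix. The relaxation time is asymptotic to $mn/\Lambda$ for an explicit $\Lambda$. If no margin is isolated, there is cutoff at $mn\log(mn)/(2\Lambda)$. The formula resembles that of Lubetzky and Sly for the Ising model [LS13].

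The main difficulty is that a swap changes four cells at once. Under the natural coupling, removing one disagreement typically creates three others. We avoid coupling and show that functions transported by the chain are nearly linear on small blocks, so that their gradients obey a linear equation. This rests on a Harnack inequality (Proposition 4): after $O(mn)$ iterations, a prescribed local change typically lowers the probability of the current matrix by at most a power of $\log(mn)$.

Section 2 reviews the algorithms, and Section 3 defines $\Lambda$. Section 4 states and proves the main theorem. Section 5 applies it to the experiments and diagnostics of [Wan20].

## 2 Existing Methods

Let $\Sigma$ be the set of $m\times n$ binary matrices with row sums $r_1\le\dots\le r_m$ and column sums $c_1\le\dots\le c_n$, and let $\pi$ be uniform on $\Sigma$. Put $N=mn$ and $n_*=\min(m,n)$. A *line* is a row or a column. A *block* is the product of a set of rows and a set of columns. We treat matrices as vectors with Euclidean norm $\|\cdot\|$, and write $\circ$ for the entrywise product.

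A *move* is a matrix $E=E_{ikjl}=(\mathbf e_i-\mathbf e_k)(\mathbf e_j-\mathbf e_l)^T$ with $i\ne k$ and $j\ne l$. It is *available* at $X\in\Sigma$ if $X+E\in\Sigma$. We say that $E$ contains a cell, or meets a set of cells, if its support does. For available $E$, both algorithms have transition probabilities

$$\mathbb P(X,X+E)=q_E/N^2,\qquad q_E=(g_i+g_k)(h_j+h_l).$$

### 2.1 Swap Algorithm

Two rows and two columns are drawn uniformly, and their four cells are flipped if they form a checkerboard. Here $g_i=n/(n-1)$ and $h_j=m/(m-1)$.

We use two known facts. Any two binary matrices with the same margins are joined by available moves [Rys57]. The lazy swap chain has spectral gap at least $\binom m2^{-1}\binom n2^{-1}$ [FQW26].

### 2.2 Rectangle Loop Algorithm

The algorithm starts at a uniform cell and takes two steps. From a $1$ it goes to a uniform $0$ in the same row, and from a $0$ to a uniform $1$ in the same column. The rectangle through the three cells is flipped if it is a checkerboard. By [Wan20], $g_i=n/(n-r_i)$ and $h_j=m/c_j$. These are at least the values for the swap algorithm, so both chains have spectral gap at least $N^{-2}$.

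## 3 The Linearized Dynamics

**Definition 1.** Fix $\delta>0$ and consider a sequence of margins with $N\to\infty$.

- The margins are *$\delta$-interior* if $n_*\ge N^\delta$ and they are the margins of some matrix in $[\delta,1-\delta]^{m\times n}$.
- *No margin is isolated* if, for every fixed $\tau>0$ and uniformly in $i,j$, at least $mN^{-o(1)}$ rows $k$ satisfy $|r_k-r_i|\le\tau n$ and at least $nN^{-o(1)}$ columns $l$ satisfy $|c_l-c_j|\le\tau m$.

The second condition holds, for example, if the normalized margins discretize fixed continuous profiles, or take finitely many values in fixed proportions. From now on the margins are $\delta$-interior and $N$ is large. Positive constants $c,C$ depend only on $\delta$ unless stated otherwise.

Let $\mathcal P$ be the set of matrices in $[0,1]^{m\times n}$ with the given margins. Let $p\in\mathcal P$ maximize the sum of the binary entropies of the entries [Bar10]. Its entries lie in $(0,1)$, and $\operatorname{logit}p$ lies in the space $U$ of matrices $(u_i+u'_j)$. Put

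$$w_e=p_e(1-p_e),\qquad \langle v,v'\rangle_w=\sum_ew_ev_ev_e' .$$

Let $V$ be the $w$-orthogonal complement of $U$, and $\Pi$ the $w$-orthogonal projection onto $V$. Define

$$F_E(x)=\prod_{E_e=1}(1-x_e)\prod_{E_e=-1}x_e .$$

On $\Sigma$ this is the indicator that $E$ is available, and $F_E(p)=F_{-E}(p)=\prod_{e\in E}\sqrt{w_e}$. The constant in our theorem is

$$\Lambda=\min_{0\ne v\in V}\frac{\mathcal D(v)}{\|v\|_w^2},\qquad \mathcal D(v)=\frac1{2N}\sum_Eq_EF_E(p)\langle v,E\rangle^2. \tag{1}$$

We work mostly in continuous time, with generator $\mathcal L=N(\mathbb P-I)$ and semigroup $P_t$. One unit of time corresponds to $N$ iterations. The drift of the matrix is

$$b(x)=\frac1N\sum_Eq_EF_E(x)E=\beta(x)-x\circ\rho(x),\qquad \rho=\alpha+\beta,$$

where

$$\beta_{ij}(x)=\frac1N\sum_{k\ne i,\,l\ne j}q_{E_{ikjl}}\,x_{il}(1-x_{kl})x_{kj},\qquad \alpha(x)=\beta(1-x).$$

Thus a $0$ in cell $e$ flips at rate $\beta_e$, and a $1$ at rate $\alpha_e$. With $z=\operatorname{logit}x-\operatorname{logit}p$ we have $F_{-E}(x)=F_E(x)e^{\langle z,E\rangle}$. Hence $b(p)=0$, and the Jacobian $b'(p)$ satisfies

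$$Av:=-b'(p)^Tv=\frac1w\circ\frac1{2N}\sum_Eq_EF_E(p)\langle v,E\rangle E .$$

The operator $A$ maps into $V$, is $w$-self-adjoint, and has quadratic form $\mathcal D$. So $\Lambda$ is its least eigenvalue on $V$. If $v^\circ$ denotes $v$ with its row and column means removed, then

$$\sum_E\langle v,E\rangle^2=2N\|v^\circ\|^2. \tag{2}$$

## 4 Theoretical Results

Let $\lambda_2$ be the second largest eigenvalue of $\mathbb P$, and let $d(k)=\max_X\|\mathbb P^k(X,\cdot)-\pi\|_{TV}$.

**Theorem 1.** *Consider either algorithm on a sequence of $\delta$-interior margins. Then $c\le\Lambda\le C$, and the following hold for every fixed $\varepsilon>0$.*

*(a) $1-\lambda_2=(1+o(1))\Lambda/N$. Some linear statistic $\langle v,X\rangle$ has Rayleigh quotient $(1+o(1))(1-\lambda_2)$.*

*(b) If $k\ge(1+\varepsilon)N\log N/(2\Lambda)$, then $d(k)\to0$.*

*(c) If no margin is isolated and $k\le(1-\varepsilon)N\log N/(2\Lambda)$, then $d(k)\to1$.*

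### 4.1 The Differential Equation

**Lemma 2.** *We have $c\le p_e\le1-c$. Every solution of $\dot x=b(x)$ with $x(0)\in\mathcal P$ satisfies $\max_e|x_e(t)-p_e|\le Ce^{-ct}$.*

*Proof.* The solution stays in $\mathcal P$. We first show that it leaves the boundary. For a row $i$ and a column $j$ put $W_t(i,j)=1-x_{ij}(t)$ and $W_t(j,i)=x_{ij}(t)$. Let $W_t^{(\ell)}(u,y)$ be the product of $W_t$ along a walk of length $\ell$ from line $u$ to line $y$, averaged over the intermediate lines.

The equation gives $\dot W\ge-CW$ and $\dot W\ge cW^{(3)}-CW-C/n_*$. So $W_{t+1}\ge c(W_t+W_t^{(3)})-C/n_*$. By induction, for each fixed odd $\ell$, $W_t$ is at least a constant times $W_0^{(\ell)}$, up to $O(1/n_*)$, at every fixed integer time $t\ge\ell$.

Fix $u$ and put $\theta=\delta^3/16$. Call $y$ *reached at stage $s$* if $\sum_{1\le\ell\le s}W_0^{(\ell)}(u,y)\ge\theta^s$. Let $I,J$ be the sets of reached rows and columns, with densities $a,a'$. Already at stage $1$ we have $\max(a,a')\ge\delta/2$. The total weight from reached to unreached lines is

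$$\sum_{I\times J^c}(1-x_e)+\sum_{I^c\times J}x_e .$$

This depends only on the margins, so it is at least $\delta N(a(1-a')+a'(1-a))$. If $\min(a,a')\le1-\delta/2$, it is at least $\delta^3N/4$, and the next stage increases $a+a'$ by at least $\theta$. Otherwise the next stage reaches every line. So all lines are reached in a bounded number of stages.

It follows that $c\le x_e(t)\le1-c$ for all $t\ge C$. This applies in particular to the constant solution $p$.

For such $t$ we have $|z_e|\asymp|x_e-p_e|$ and

$$\dot x_{ij}=-\frac1N\sum_{k,l}\psi_{ikjl}\,(z_{ij}-z_{il}-z_{kj}+z_{kl}),$$

where $\psi\in[c,C]$ is symmetric in $i,k$ and in $j,l$. Let $H_e\asymp z_e^2$ be the relative entropy of Bernoulli$(x_e)$ with respect to Bernoulli$(p_e)$, so that $\dot H_e=z_e\dot x_e$.

Since $x-p$ has zero margins, $\|z\|^2\le C\langle z^\circ,x-p\rangle$, and hence $\|z\|\le C\|z^\circ\|$. In the same way, the norm of each line of $z$ is comparable to its norm after centering. Summing over all cells, over one row, and over one cell gives

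$$\frac d{dt}\sum_eH_e\le-c\|z\|^2,\qquad \frac d{dt}\sum_jH_{ij}\le-c\|z_{i\cdot}\|^2+\frac{C\|z\|^2}m,$$

$$\dot H_{ij}\le-cz_{ij}^2+C\Big(\frac{\|z_{i\cdot}\|^2}n+\frac{\|z_{\cdot j}\|^2}m+\frac{\|z\|^2}N\Big).$$

Columns behave like rows. Applying Gronwall's inequality to the three bounds in turn proves the lemma. ∎

By Lemma 2 and (2), $\Lambda\asymp1$. Also $p$ is monotone along each line. For fixed $i,k$, the differences $p_{ij}-p_{kj}$ have the same sign and comparable sizes. Hence

$$|p_{ij}-p_{kl}|\le C|r_i-r_k|/n+C|c_j-c_l|/m. \tag{3}$$

### 4.2 Good Matrices

The lower bound will need slightly biased chains. Fix $\vartheta\in(0,\delta/4]$ and put $\zeta=N^{-\vartheta}$. A *run* is a process $(X_t)$ on $\Sigma$, with any initial law, that makes each available move $E$ at a deterministic, piecewise constant rate $q_E(t)/N$ with $|q_E(t)-q_E|\le\zeta$.

We write $\mathrm{negl}$ for a quantity smaller than every power of $N$, uniformly over runs and times. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $\mathrm{negl}$.

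Put $\xi=X-p$. For $\eta\ge1/n_*$, call $X$ *$\eta$-good* if:

- $\|\xi\|_{\rm op}\le\eta\sqrt N$;
- the sum of $\xi$ over any interval of a line is, in absolute value, at most $\eta$ times the length of that line.

**Lemma 3.** *In any run and for each $t$, w.o.p. $X_t$ is $C(e^{-ct}+\zeta^c)$-good.*

*Proof.* By the Markov property we may assume that $X_0$ is deterministic and that $t\le\kappa\log(1/\zeta)$ for a small constant $\kappa$. Let $x$ solve $\dot x=b(x)$ from $X_0$, and put $y=X-x$. Let $\Delta(t)$ be the largest entry, in absolute value, of $\alpha(X_t)-\alpha(x(t))$ and $\beta(X_t)-\beta(x(t))$. Put $\epsilon(t)=\zeta+\int_0^t(\Delta+\zeta)$.

If $M_e$ is the martingale part of $X_e$, then

$$y_e(t)=\int_0^te^{-\int_s^t\rho_e(x)}\,dM_e(s)+O(\epsilon(t)).$$

Take bounded deterministic weights on $k$ cells. The weighted sum of the stochastic integrals has bounded jumps and predictable variation at most $Ckt$. By Freedman's inequality [Fre75], the weighted sum of $y(t)$ is $O(\epsilon(t)k)$ except with probability $2\exp(-c\zeta^2k/(1+t))$.

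Since $\zeta^2n_*\ge N^{\delta/2}$, w.o.p. this holds for any polynomial number of weightings of lines. It also holds for all $2^{m+n}$ sign matrices of rank one, so that $|f^Tyf'|\le C\epsilon(t)N$ for all vectors $f,f'$ with entries in $[-1,1]$.

In $\beta_{ij}(X)$, replace first $X_{kl}$ by $x_{kl}$, using the last bound. Then replace $X_{il}$ and $X_{kj}$, using the deterministic line weights $q_{E_{ikjl}}(1-x_{kl})$. Treat $\alpha$ likewise. This gives $\Delta(t)\le C\epsilon(t)$ w.o.p. for each $t$. By Fubini's theorem, w.o.p. the exceptional times have measure at most $\zeta$. Gronwall's inequality now gives $\epsilon(t)\le C\zeta e^{Ct}\le C\sqrt\zeta$.

Finally, $\|y\|_{\rm op}^4\le\operatorname{tr}(yy^T)^2\le N\max|f^Tyf'|$. Lemma 2 completes the proof. ∎

We record two properties of an $\eta$-good matrix $X$.

*Counting* (compare [CGW89]). Prescribe values on a bounded set of cells, spanned by some fixed lines and some uniformly random lines. Suppose that no such cell lies on two fixed lines, and that each random line contains at most one such cell lying on a fixed line. Then the probability of the pattern in $X$ is within $O(\eta)$ of the corresponding average of products of $p_e$ and $1-p_e$.

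Indeed, cells on two random lines can be replaced using the operator norm. The remaining cells can then be replaced by summation by parts, since $p$ is monotone. Factors $g_k,h_l$ may be included. In particular,

$$\alpha_e(X)=\alpha_e(p)+O(\eta),\qquad\beta_e(X)=\beta_e(p)+O(\eta). \tag{4}$$

For small $\eta$, every cell therefore lies in at least $cN$ available moves. This remains true after a bounded number of entries are changed.

*The Jacobian.* Apart from terms whose derivatives have norm $O(1/n_*)$, $\beta(x)$ is a sum of four products $N^{-1}x(1-x)^Tx$ with the diagonal matrices $\operatorname{diag}g$ and $\operatorname{diag}h$ inserted. Each of the three factors has operator norm at most $\sqrt N$. So $\beta'(X)-\beta'(p)$ has norm $O(\eta)$ on $\mathbb R^N$, and similarly for $\alpha$. Writing $J=\rho'(p)$, we get

$$-b'(X)^Tv=Av+J^T(\xi\circ v)+O(\eta\|v\|). \tag{5}$$

From now on $\rho_e$ means $\rho_e(p)$.

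### 4.3 A Harnack Inequality

Functions on $\Sigma$ are extended by zero to other matrices.

**Proposition 4.** *There is a constant $t_0$ with the following property. For every fixed $K$, every run, every $t\ge t_0$, every matrix $D$ supported on a $K\times K$ block, and every $\phi:\Sigma\to[0,1]$,*

$$\mathbb E\,\phi(X_t+D)\le(\log N)^{C_K}\,\mathbb E\,\phi(X_t)+\mathrm{negl}.$$

*Proof.* By Ryser's theorem inside the block, a transition from $X$ to $X+D$ can be made by one of boundedly many sequences of moves of bounded length. By iteration, it suffices to prove the bound for a single move $E$.

The plan is to delete four recent moves from the history, insert a cycle of length twelve away from $E$, and append four random moves. The net effect will be to add $E$.

**Step 1: gadgets.** A *gadget* uses twelve distinct new lines, none of them a line of $E$. For each cell $e$ of $E$, choose a move $E_e$ that agrees with $E$ at $e$ and uses a new row and a new column. In each line $v$ of $E$, the matrix $E-\sum_eE_e$ has two nonzero entries, of opposite signs. Let $E_v$ be a move that cancels them, using a new line parallel to $v$. Then

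$$O=E-\sum_eE_e+\sum_vE_v \tag{6}$$

is an alternating cycle of length twelve on the new lines. There are $(1+o(1))N^6$ gadgets, and each cycle arises from boundedly many.

Let $\sigma$ be a small constant and put $L=\lceil\log^2N\rceil$. Condition on $X^0=X_{t-\sigma}$. By Lemma 3 we may assume that $X^0$ is $\eta$-good for a sufficiently small constant $\eta$.

Generate the run on $[t-\sigma,t]$ by a Poisson process $\omega$ of *rings* $(E',s)$ with intensity $q_{E'}(s)\,ds/N$. At a ring, the move is made if it is available. Join two rings if their moves meet. The resulting *components* act on disjoint sets of cells. A cell contained in no ring is *free*.

Call a gadget *open* if $X^0+O\in\Sigma$, each $E_v$ is available at $X^0$, and all cells of its $8\times8$ block outside $E$ are free. The first two conditions prescribe twenty entries consistently. By the counting property they hold for at least $cN^6$ gadgets. W.o.p. at most a fraction $C\sigma$ of each line is not free.

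We fix $\sigma$ so small that w.o.p. at least $cN^6$ gadgets are open and all components have at most $L$ rings. The second property follows by comparison with a branching process of mean $C\sigma<1$.

**Step 2: appending a random move.** Put $T_e\phi(X)=N^{-1}\sum_{E'\ni e}\phi(X+E')$. We claim that

$$\mathbb E\,T_e\phi(X_t)\le CL\,\mathbb E\,\phi(X_t)+\mathrm{negl}. \tag{7}$$

Condition on the moves of each component and on their order within it. This determines $X_t$. The times in a component with at most $L$ rings have density at most $(1+C\zeta)^L\le2$ relative to uniform order statistics. At most four components meet $E'$. So, with conditional probability at least $1/2$, no ring meeting $E'$ occurs in the last $\sigma/(16L)$ units of time.

On this event, adding a ring $E'$ in that final interval produces $X_t+E'$ whenever this matrix lies in $\Sigma$. The added ring is the only one in the interval that contains $e$. The Mecke formula for Poisson processes [LP17, Chapter 4] now gives (7).

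**Step 3: inserting a typical cycle.** A *loop* is an alternating cycle $O$ of length twelve with $X^0+O\in\Sigma$. Each loop can be carried out by a connected sequence of five moves within its lines. To see this, use a chord to split it into a move and a shorter cycle. Whatever the entry at the chord, one of the two can be added first and then the other, and we continue by induction.

Fix such a sequence for each loop, and call the cells it uses the *footprint* of the loop. A *tile* is a component of $\omega$ whose moves, in time order, form one of these sequences. Let $\omega_0$ be $\omega$ without its tiles.

Given $\omega_0$, a family of loops occurs as the set of tiles with probability proportional to $\prod\lambda(O)$, provided the footprints are disjoint from each other and from the rings of $\omega_0$. Here $\lambda(O)\asymp N^{-5}$ is the integrated intensity of the sequence. The sum of $\lambda$ over all loops is at most $CN$. Its sum over the loops whose footprint contains a given cell is at most $C$.

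The *signature* $S$ of a family consists of the union of its footprints and the sum of its loops. There are at most $3^N$ signatures, and each determines the number $|S|\le N$ of loops. Let $Z(S)$ be the total weight of the families with signature $S$. We write $S+O$ for the signature obtained by adjoining a loop with disjoint footprint. The pair $(\omega_0,S)$ determines $X_t$ and the free cells.

Let $H$ be a large constant. Call $O$ *costly at $S$* if $Z(S+O)<Z(S)/H$. Call $O$ *blocked* if its footprint is free and $Z(S+O)<Z(S)/(4H)$, where $S$ is the signature of $\omega$. We claim that

$$\text{w.o.p. at most } CN^6/\log H \text{ loops are blocked,} \tag{8}$$

with $C$ independent of $H$. As in entropy arguments for random factors [JKV08], the idea is to follow the weighted number of tilings one step at a time.

Give the tiles independent uniform marks in $[0,1]$. Let $S_u$ be the signature of the tiles with mark less than $u$. Let $Y$ count the tiles that are costly at the signature of their predecessors.

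For any signature $S'$ with $Z(S')>0$ we have $\sum_O\lambda(O)Z(S'-O)=|S'|Z(S')$. So the loops $O$ that are costly at $S'-O$ have total weight at most $N/H$. Sum over the final signature, and then over the tiles from last to first. This gives

$$\mathbb E\,H^Y\le3^N\sum_k\frac{(CN+N)^k}{k!}\le e^{CN}.$$

Hence $Y\le CN/\log H$ w.o.p.

Now reveal $\omega_0$, and then the tiles in order of their marks. A loop $O$ compatible with what has been revealed appears at rate $\lambda(O)$ times the conditional probability that no remaining tile meets its footprint. That probability is at least $e^{-C}$, because the competing loops have total weight at most $C$. So the compensator of $Y$ is at least $cN^{-5}I$, where

$$I=\int_0^1\#\{O:\ O\text{ has free footprint and is costly at }S_u\}\,du .$$

The exponential supermartingale of this counting process gives $\mathbb E\exp(cN^{-5}I-Y)\le1$. Therefore $I\le CN^6/\log H$ w.o.p. Since $I\le N^6$ always, the same bound holds w.o.p. for $\mathbb E[I\mid\omega_0,S]$.

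Given $(\omega_0,S)$, the probability that $S_u=S'$ is

$$u^{|S'|}Z(S')\,(1-u)^{|S-S'|}Z(S-S')\big/Z(S).$$

The corresponding probabilities for $S+O$ sum to one. Keeping only the terms of the form $S'+O$, we obtain

$$\frac{Z(S+O)}{Z(S)}\ge\frac uH\Pr(O\text{ is not costly at }S_u\mid\omega_0,S).$$

So for every $u\ge1/2$, a blocked loop is costly at $S_u$ with conditional probability at least $1/2$. The number of blocked loops is thus at most $4\,\mathbb E[I\mid\omega_0,S]$, which proves (8).

Call a gadget *usable* if it is open and its loop is not blocked. We fix $H$ so that w.o.p. at least $cN^6$ gadgets are usable.

**Step 4: finding four moves to delete.** Independently color red each ring that shares exactly one line with $E$. Use probability $L/n$ if that line is a row, and $L/m$ if it is a column. We claim that w.o.p. there are four red rings which are the moves $E_v$ of a gadget, and whose deletion leaves a history in which that gadget is usable.

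Let $\omega^-$ be obtained by deleting all red rings that form components by themselves. It has the same tiles as $\omega$ and at least the same free cells, so w.o.p. it has $cN^6$ usable gadgets. Fix such an $\omega^-$.

The deleted rings form the Poisson process of red rings on the free cells of $\omega^-$, conditioned to have disjoint supports. This process has total intensity $\Theta(L)$, and intensity $O(L/n_*)$ on the rings using any given line outside $E$. The conditioning event therefore has probability $1-o(1)$, and we may ignore it.

Split the process into $L$ independent, identically distributed parts. Each part consists exactly of the moves $E_v$ of a given usable gadget with probability at least $cN^{-6}$. So w.o.p. at least $cL$ parts are of this form for some usable gadget.

List the rings in random order. W.o.p. there are at most $CL$ of them, and at most $\sqrt L$ share a line outside $E$ with an earlier ring. At most $4\sqrt L$ rings are then involved in such sharing. So one of the $cL$ parts shares no new line with any other deleted ring, and it has the claimed property.

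**Step 5: conclusion.** Bound $1$ by the number of quadruples as in Step 4, and apply the Mecke formula. A given red quadruple has intensity at most $CL^4N^{-6}$. Hence

$$\mathbb E\,\phi(X_t+E)\le\frac{CL^4}{N^6}\sum_{\rm gadgets}\mathbb E\Big[\phi\Big(X_t+\sum_vE_v+E\Big);\ \text{usable}\Big]+\mathrm{negl}.$$

On the event that the gadget is usable, the map $(\omega_0,S)\mapsto(\omega_0,S+O)$ is injective. It adds $O$ to $X_t$ and reduces probability by at most a factor $4H$. By (6), the summand is therefore at most $4H\,\mathbb E\,\phi(X_t+\sum_eE_e)$.

The four moves $E_e$ have disjoint supports, so they can be made one at a time. The right side is thus at most $CL^4\,\mathbb E\,T_{e_1}T_{e_2}T_{e_3}T_{e_4}\phi(X_t)+\mathrm{negl}$. Four applications of (7) finish the proof. ∎

### 4.4 Local Linearity

Put $\nabla_Eu(X)=u(X+E)-u(X)$ if $X$ and $X+E$ lie in $\Sigma$, and $\nabla_Eu(X)=0$ otherwise. Define

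$$\Gamma u=\frac1N\sum_Eq_E(\nabla_Eu)^2,\qquad\mathcal Hu=\frac1{N^2}\sum_{E,E'\text{ disjoint}}q_Eq_{E'}(\nabla_{E'}\nabla_Eu)^2 .$$

Let $\Gamma(\cdot,\cdot)$ be the associated bilinear form. For quantities built from a solution $u$ of $\partial_tu=\mathcal Lu$, write $\square=\mathcal L-\partial_t$. The calculation of Bakry and Émery [BE85] gives

$$\square\,\Gamma u\ge\mathcal Hu-C\,\Gamma u,\qquad\text{and hence}\qquad\Gamma P_tu\le e^{Ct}P_t\Gamma u. \tag{9}$$

Indeed, disjoint moves commute and contribute exactly $\mathcal Hu$. For pairs that meet, the terms involving second neighbors of $X$ combine to

$$(\nabla_{E'}u(X+E))^2-2\nabla_Eu(X)\nabla_{E'}u(X+E)\ge-(\nabla_Eu(X))^2.$$

The remaining terms are products of differences at $X$. Each move meets $O(N)$ others, so (9) follows.

For a block $B$, let $\Sigma_B(X)$ be the set of matrices in $\Sigma$ that agree with $X$ outside $B$. Let $\operatorname{osc}_B$ be the maximum of $|\nabla_Eu(Y)-\nabla_Eu(Y')|$ over $Y,Y'\in\Sigma_B(X)$ and moves $E$ in $B$ available at both. It increases with $B$. Let $\mathcal Ou(X)$ be $N$ times the mean of $\operatorname{osc}_B^2$ over all $20\times20$ blocks.

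**Lemma 5.** *After increasing $t_0$ if necessary, in any run and for $s\ge t_0$,*

$$\mathbb E\,\mathcal Ou(X_s)\le N^{o(1)}n_*^{-1}\,\mathbb E\,\mathcal Hu(X_s)+\mathrm{negl}\cdot\|u\|_\infty^2 .$$

*Proof.* We may assume that $X=X_s$ is $\eta$-good for a small constant $\eta$. Let $E,Y,Y'$ attain $\operatorname{osc}_B$. We connect $Y$ to $Y'$ by moves that each share at most one line with $E$.

On a line $v$ of $E$, the difference $Y-Y'$ sums to zero and vanishes at the cells of $E$. Pair its entries $+1$ with its entries $-1$. To correct a pair, take a new line $v'$ parallel to $v$. Give the two corresponding cells of $v'$ the values needed for a checkerboard, flipping each if necessary by a move with two further new lines. By (4), a positive fraction of the choices work. Then make the move on $v$ and $v'$.

After all pairs are corrected, the matrix agrees with $Y'$ on the lines of $E$. Ryser's theorem, applied to the block of all other lines used, completes the path.

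So there is a constant $K$ such that a positive fraction of the $K\times K$ blocks $B'\supset B$ contain such a path, of bounded length. Consequently

$$\mathcal Ou(X)\le CN\operatorname*{mean}_{B'}\sum_{D,E,E'}(\nabla_{E'}\nabla_Eu(X+D))^2 .$$

Here $D,E,E'$ are supported on $B'$, the entries of $D$ lie in $\{0,\pm1\}$, and $E,E'$ share at most one line. Take expectations and remove $D$ by Proposition 4. Each such pair $E,E'$ spans at least seven lines, so it lies in $B'$ with probability at most $C/(N^3n_*)$. ∎

We now define a gradient with one coordinate per cell. A *frame* for $E$ at $X$ is a pair $f=(B,D)$, where $B$ is a $6\times6$ block containing $E$, the matrix $D$ is supported on $B$, and $X+D$ and $X+D+E$ lie in $\Sigma$. Let $\mathcal F(X)$ be the set of frames. At or near a good matrix we have $|\mathcal F(X)|\asymp N^4$, because each cell of $E$ can be flipped using two new lines.

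Let $G_E(X)$ be the mean of $G_f(X)=\nabla_Eu(X+D)$ over the frames, or zero if there are none. Then $G_{-E}=-G_E$. Write $G_{ikjl}$ for $G_{E_{ikjl}}$, with value zero if $i=k$ or $j=l$. Define

$$a(X)=\Pi\Big(\frac1N\sum_{k,l}G_{ikjl}(X)\Big)_{ij}.$$

The linear map $(G_E)\mapsto a$ sends $(\langle v,E\rangle)_E$ to $\Pi v$, and it satisfies

$$\|a\|^2\le\frac CN\sum_EG_E^2. \tag{10}$$

We also need a Taylor estimate. Let $B$ be a block of bounded size, and let $Y,Y+E\in\Sigma_B(X)$. Since $F_{E'}$ is affine in each entry,

$$|\langle v,b(Y+E)-b(Y)-b'(X)E\rangle|\le\frac CN\sum_{E'}|\langle v,E'\rangle|, \tag{11}$$

where the sum is over the $O(m+n)$ moves with at least two cells in $B$. By Cauchy–Schwarz and (2), the right side has mean square at most $C\|v\|^2/(Nn_*^2)$ over uniform $B$.

**Lemma 6.** *For small $\eta$, at every $\eta$-good matrix,*

$$\Gamma u\le C\|a\|^2+C\,\mathcal Ou,\qquad\square a=Aa+\Pi J^T(\xi\circ a)+O\big(\eta\|a\|+\sqrt{\mathcal Ou}\big).$$

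*Proof.* Fix $X$. Consider quantities that depend on at most twenty rows and twenty columns, drawn with bounded density relative to independent uniform lines. Write $\approx$ between two such quantities if their difference has mean square at most $C\,\mathcal Ou(X)/N$.

By the definition of $\mathcal O$, we have $\nabla_Eu(Y)\approx\nabla_Eu(Y')$ whenever $E$, $Y-X$ and $Y'-X$ are supported on the block of these lines and $E$ is available at $Y$ and $Y'$. A random frame adds eight lines with bounded density. By Jensen's inequality, we therefore also have $\nabla_Eu(Y)\approx G_E(X')$ for any $X'\in\Sigma$ that agrees with $X$ outside the block.

Take rows $i,k$ and columns $j,l,l'$. Using new lines, we can give this block a single $1$ in row $i$ and the complementary pattern in row $k$. Three moves carry that $1$ around the three columns and restore the matrix. So $G_{ikjl}\approx G_{ikjl'}-G_{ikll'}$. This is an exact identity if two indices coincide. The same argument with three rows gives

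$$G_{ikjl}\approx G_{ik'jl'}-G_{kk'jl'}-G_{ik'll'}+G_{kk'll'} .$$

Averaging over $k',l'$, we obtain

$$\nabla_Eu(Y)\approx G_E(X)\approx\langle a(X),E\rangle . \tag{12}$$

The first claim follows.

For the second, let $X'=X+E'\in\Sigma$. Frames whose block misses $E'$ are common to $X$ and $X'$. Write $f\sim E'$ if the block of $f$ meets $E'$. Then

$$\begin{aligned}|\mathcal F(X)|\,\big(G_E(X')-G_E(X)\big)={}&\sum_{f\in\mathcal F(X),\,f\not\sim E'}\big(G_f(X')-G_f(X)\big)\\&+\sum_{f\in\mathcal F(X'),\,f\sim E'}\big(G_f(X')-G_E(X')\big)\\&-\sum_{f\in\mathcal F(X),\,f\sim E'}\big(G_f(X)-G_E(X')\big).\end{aligned}$$

Multiply by $q_{E'}/(N|\mathcal F(X)|)\asymp N^{-5}$ and sum over available $E'$, with $E$ uniformly random. There are $O(N^5)$ pairs $f\sim E'$, so the last two sums contribute $\approx0$.

The first sum cancels the part of $\partial_tG_E=\operatorname{mean}_f\nabla_E\mathcal Lu(X+D)$ that comes from moves missing $B$. If $\mathcal L_B$ is the remaining part of the generator, then

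$$\square G_E\approx-\operatorname*{mean}_f\big[\mathcal L_Bu(X+D+E)-\mathcal L_Bu(X+D)\big].$$

The operator $\mathcal L_B$ has bounded total rate. By (12) we may replace $u$ on the right by the linear function $\langle a(X),\cdot\rangle$. The bracket then becomes $\langle a,b(X+D+E)-b(X+D)\rangle$.

By (11), $\square G_E=-\langle b'(X)^Ta,E\rangle$ up to an error of mean square $C(\mathcal Ou+\|a\|^2/n_*^2)/N$. Apply the linear map in (10), and then (5). ∎

### 4.5 Decay of the Gradient

**Proposition 7.** *For each small $\varepsilon>0$ there is a constant $t_\varepsilon$ with the following property. Suppose a run has the unbiased rates from time $s\ge t_\varepsilon$ on. Then, for all $u$ and all $t\ge0$,*

$$\mathbb E\,\Gamma P_tu(X_s)\le N^{o(1)}e^{-2(\Lambda-\varepsilon)t}\,\mathbb E\,\Gamma u(X_{s+t})+\mathrm{negl}\cdot\|u\|_\infty^2 .$$

*Proof.* The term $J^T(\xi\circ a)$ in Lemma 6 is not small. However, it only maps the rough part of $a$ into the smooth part, so a weighted norm will absorb it.

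Fix a small $\tau>0$. Group the columns according to the interval of length $\tau$ containing $c_j/m$, and discard groups with fewer than $\tau^2n$ columns. At most $2\tau n$ columns are discarded. Let $Q_c$ be the orthogonal projection onto the span of the indicators of the remaining groups. Define $Q_r$ likewise, and put

$$v^\sharp=(I-Q_r)\,v\,(I-Q_c),\qquad v^\flat=v-v^\sharp .$$

Call a vector $y\in\mathbb R^n$ *smooth* if $y_j$ is a bounded Lipschitz function of $c_j/m$. Then $\|(I-Q_c)y\|\le C\sqrt{\tau n}$, and $\operatorname{diag}y$ commutes with $Q_c$ up to $O(\tau)$. The same holds on the row side. By (3), the vectors $g,h$ and the lines of $p$ are smooth. So are the lines of $\rho$, up to entries of size $O(1/n_*)$.

Recall the product form of $\alpha$ and $\beta$. Each term of $\alpha'(p)v$ and $\beta'(p)v$, and of the transposed operators applied to $v$, begins with a matrix having smooth columns or ends with one having smooth rows. Also $(I-\Pi)v\in U$. Therefore

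$$\|(Jv)^\sharp\|+\|(\Pi J^Tv)^\sharp\|+\|(Av)^\sharp-\rho\circ v^\sharp\|\le C\sqrt\tau\,\|v\|. \tag{13}$$

Next write $v^\flat=vQ_c+Q_rv(I-Q_c)$. The rows of the first part are constant on groups, and so are the columns of the second. At an $\eta$-good matrix this gives

$$|\langle v^\flat,\xi\circ y^\flat\rangle|\le C\eta\tau^{-2}\|v\|\|y\|. \tag{14}$$

For two parts of the same kind we use the interval sums of $\xi$. For parts of different kinds we use $\|\xi\|_{\rm op}$ on each product of groups, and then Cauchy–Schwarz.

Finally, $\mathcal D(\mathbf 1_e)=w_e\rho_e$ and $\|\Pi\mathbf 1_e\|_w^2=w_e-O(1/n_*)$. So $\rho_e\ge\Lambda-O(1/n_*)$.

Take $\eta=\tau^3$, and note that $\langle a,\Pi J^T(\xi\circ a)\rangle_w=\langle J(w\circ a),\xi\circ a\rangle$. Lemma 6, (13) and (14) give

$$\langle a,\square a\rangle_w\ge\Lambda\|a\|_w^2-C\|a\|\|a^\sharp\|-\mathrm{err},\qquad\langle a^\sharp,\square a^\sharp\rangle\ge\Lambda\|a^\sharp\|^2-\mathrm{err},$$

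where $\mathrm{err}=C\sqrt\tau\|a\|^2+C\|a\|\sqrt{\mathcal Ou}$.

For a small $\theta>0$, put $\tau=\theta^6$ and

$$\Phi=\|a\|_w^2+\theta^{-2}\|a^\sharp\|^2+\theta\,\Gamma u .$$

For any Euclidean seminorm, convexity gives $\square\|a\|^2\ge2\langle a,\square a\rangle$. Combining this with (9) and the first claim of Lemma 6, at $\eta$-good matrices we have

$$\square\Phi\ge(2\Lambda-C\theta)\Phi+\theta\,\mathcal Hu-C\theta^{-5}\mathcal Ou .$$

Elsewhere all terms are at most $N^C\|u\|_\infty^2$ in absolute value.

Choose $\theta$ with $C\theta\le2\varepsilon$, and then choose $t_\varepsilon\ge t_0$ by Lemma 3. Let $\varphi(s')$ be the expectation of $\Phi$ for the function $P_{s+t-s'}u$ at the matrix $X_{s'}$. By Lemma 5, the $\mathcal H$ term outweighs the $\mathcal O$ term in expectation. So on $[s,s+t]$,

$$\varphi'\ge2(\Lambda-\varepsilon)\varphi-\mathrm{negl}\cdot\|u\|^2_\infty .$$

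At the left end, $\theta\,\mathbb E\,\Gamma P_tu(X_s)\le\varphi(s)$. At the right end, (10) and Proposition 4 give $\varphi(s+t)\le N^{o(1)}\mathbb E\,\Gamma u(X_{s+t})+\mathrm{negl}\cdot\|u\|_\infty^2$. Integrating proves the proposition. ∎

### 4.6 Linear Statistics

A run started from $\pi$ can be preceded by an arbitrarily long stationary stretch. So Proposition 7 applies to it for all $s\ge0$. Moreover, by Lemma 3, at each time it is w.o.p. $\eta$-good with $\eta=C\zeta^c$. We use this value of $\eta$ in the rest of Section 4.

Put $\ell_v(X)=\langle v,X\rangle$ and $R_v=\mathcal L\ell_v+\ell_{Av}$.

**Lemma 8.** *For a run started from $\pi$, all $s\ge0$ and all $v,v'\in V$,*

$$\mathbb E\,\Gamma(\ell_v,\ell_{v'})(X_s)=2\langle v,Av'\rangle_w+O(\eta\|v\|\|v'\|),\qquad\mathbb E\,\Gamma R_v(X_s)\le C\eta\|v\|^2 .$$

*Proof.* By (4), $b_e(X)=-\rho_e\xi_e+O(\eta)$ at good matrices. Two given cells flip together at rate $O(1/n_*)$. So for a nonempty set $S$ of at most four cells, the moment $\mu_S=\mathbb E\prod_{e\in S}\xi_e$ satisfies

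$$\dot\mu_S=-\Big(\sum_{e\in S}\rho_e\Big)\mu_S+O(\eta).$$

Thus $\mu_S=O(\eta)$ and $\mathbb EF_E(X_s)=F_E(p)+O(\eta)$. With (2), this gives the first claim.

By (5) and (11), $\Gamma R_v\le C\|J^T(\xi\circ v)\|^2+C\eta^2\|v\|^2$ at good matrices. The entries of $J$ are $O(1/n_*)$, and its absolute row and column sums are bounded. Hence

$$\mathbb E\|J^T(\xi\circ v)\|^2=\sum_{e,e'}(JJ^T)_{ee'}v_ev_{e'}\,\mathbb E\,\xi_e\xi_{e'}\le C(\eta+1/n_*)\|v\|^2 .\qquad∎$$

### 4.7 Proof of Theorem 1

Let $\gamma=N(1-\lambda_2)$, and let $\bar d(t)$ be the worst-case total variation distance in continuous time. For the unbiased chain started at a fixed matrix, we use the identity

$$\operatorname{Var}u(X_T)=\int_0^T\mathbb E\,\Gamma P_{T-s}u(X_s)\,ds. \tag{15}$$

**Upper bound in continuous time.** Let $|\phi|\le1$ and $T\ge t_\varepsilon+1$. By (15), some $t'\in[0,1]$ satisfies $\mathbb E\,\Gamma P_{t'}\phi(X_{T-t'})\le1$. Apply Proposition 7 to $u=P_{t'}\phi$. Since $(\mathcal Lf)^2\le N\,\Gamma f$ for every $f$,

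$$|\partial_TP_T\phi(X_0)|=|\mathbb E\,\mathcal LP_{T-t_\varepsilon}\phi(X_{t_\varepsilon})|\le N^{1/2+o(1)}e^{-(\Lambda-\varepsilon)T}+\mathrm{negl}.$$

Since $\gamma\ge1/N$ and $|\Sigma|\le2^N$, we have $\bar d(N^3)=\mathrm{negl}$. Integrating from $T$ to $N^3$ gives

$$\bar d(T)\le N^{1/2+o(1)}e^{-(\Lambda-\varepsilon)T}+\mathrm{negl}. \tag{16}$$

**Part (a).** Use $e^{-\gamma T}\le2\bar d(T)$ with $T=\varepsilon^{-1}\log N$. By (16), $\gamma\ge\Lambda-2\varepsilon$ for large $N$.

Conversely, take a nonzero $v\in V$ with $Av=\Lambda v$, so that $R_v=(\mathcal L+\Lambda)\ell_v$. By Lemma 8, $\pi(\Gamma R_v)=o(1)\,\pi(\Gamma\ell_v)$. Expand $\ell_v$ in eigenfunctions of $-\mathcal L$. All but a fraction $o(1)$ of its Dirichlet energy must lie at eigenvalues $\Lambda+o(1)$. So its Rayleigh quotient is at most $\Lambda+o(1)$, and (a) follows.

**Part (b).** The chain need not be lazy, so the passage to discrete time needs an argument. As $d$ is nonincreasing, take $k=\lceil(1+\varepsilon)N\log N/(2\Lambda)\rceil$.

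By the counting property, an iteration from a sufficiently good matrix succeeds with probability in $[c,1-c]$. By Lemma 3, with probability $1-o(1)$, all but $O(N)$ of the first $k$ iterations start from such matrices. So there is $M\asymp k$ such that, with probability $1-o(1)$, the $M$th successful move occurs at an iteration $\Theta\le k/2$, and at least half of the first $M$ moves leave such matrices.

Given the sequence of matrices visited, the waiting times are independent geometric variables. If at least $M/2$ of their parameters lie in $[c,1-c]$, then the laws of $\Theta$ and $\Theta+1$ are within $C/\sqrt k$ in total variation. The state at an iteration $k'\ge\Theta$ depends only on $k'-\Theta$ and the later waiting times. Thus, for $|\phi|\le1$ and any $X$, the numbers $y_{k'}=\mathbb P^{k'}\phi(X)-\pi(\phi)$ satisfy

$$|y_{k'}-y_{k''}|\le C|k'-k''|/\sqrt k+o(1)\qquad(k',k''\ge k/2).$$

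For any choices of $X$ and $\phi$, the functions $x\mapsto y_{\lfloor k+x\sqrt k\rfloor}$ therefore have subsequential limits that are bounded and Lipschitz. The continuous-time chain makes a Poisson number of iterations. So (16) implies that the convolution of any such limit with the standard Gaussian density vanishes identically. The Fourier transform of that density has no zeros, so the limit is zero. Hence $d(k)\to0$.

**Part (c).** We use a distinguishing statistic, as in Wilson's method [Wil04]. We first show that for every fixed $\varepsilon'>0$ there is $v\in V$ with

$$\|v\|_w=1,\qquad\mathcal D(v)\le\Lambda+\varepsilon',\qquad\max_E|\langle v,E\rangle|\le N^{-1/2+o(1)}. \tag{17}$$

Choose a maximal set of rows whose sums differ pairwise by more than $2\tau n$, and assign each row to the nearest one. Since no margin is isolated, each class has at least $mN^{-o(1)}$ rows. Do the same for columns. Replacing $g,h,p$ by their values at the class centers changes both quadratic forms in (1) by factors $1+O(\tau)$.

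The lowest eigenspace of the modified problem is invariant under permutations within classes. A standard Gaussian vector in that space therefore has constant coordinate variance on each product of classes. So the space contains a vector $\tilde v\ne0$ with $\max_e|\tilde v_e|\le N^{-1/2+o(1)}\|\tilde v\|$. For small $\tau$, a multiple of $\Pi\tilde v$ satisfies (17).

Put $\chi=c\zeta/\max_E|\langle v,E\rangle|\ge N^{1/2-\vartheta-o(1)}$. Start from $\pi$, and use $q_E(s)=q_E(1+\chi\langle v,E\rangle)$ for $s\le1$ and the unbiased rates afterwards. This is a run. Let $T=(1-6\vartheta)\log N/(2\Lambda)$. Differentiating $\mathbb E\,P_{T-s}\ell_v(X_s)$ gives

$$\mathbb E\,\ell_v(X_T)-\pi(\ell_v)=\chi\int_0^1\mathbb E\,\Gamma(\ell_v,P_{T-s}\ell_v)(X_s)\,ds. \tag{18}$$

With $v_t=e^{-tA}v$, we have

$$P_t\ell_v=\ell_{v_t}+\int_0^tP_{t-t'}R_{v_{t'}}\,dt' .$$

Apply Proposition 7 and Lemma 8 to the run whose bias is switched off at time $s$. As $\|v_{t'}\|_w\le e^{-\Lambda t'}$, for $t\le T$ we get

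$$\big(\mathbb E\,\Gamma(P_t\ell_v-\ell_{v_t})(X_s)\big)^{1/2}\le N^{o(1)}\sqrt\eta\,e^{-(\Lambda-\varepsilon')t}.$$

By Jensen's inequality, $\langle v,Av_t\rangle_w\ge\Lambda e^{-(\Lambda+\varepsilon')t}$. Since $\eta$ is a fixed negative power of $N$ up to a constant, we can choose $\varepsilon'$ so small that $e^{2\varepsilon'T}\le\min(\eta^{-1/4},N^\vartheta)$. Lemma 8 then shows that (18) is at least

$$c\chi e^{-(\Lambda+\varepsilon')T}\ge N^{\vartheta-o(1)}.$$

Hence some matrix $X$ satisfies $P_{T-1}\ell_v(X)-\pi(\ell_v)\ge N^{\vartheta-o(1)}$.

By (2), $\Gamma\ell_v\le C$ everywhere. For the chain started at $X$, the variance of $\ell_v(X_{T-1})$ is therefore at most $N^{o(1)}$. This follows from (15) and Proposition 7, using (9) for $s<t_\varepsilon$. The variance under $\pi$ is bounded, by part (a). Chebyshev's inequality gives $\bar d(T-1)\to1$.

Finally, $\bar d(t)\le d(k)+\Pr(\mathrm{Poisson}(Nt)<k)$, and $\vartheta$ can be taken arbitrarily small. This proves (c). ∎

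## 5 Examples and Applications

### 5.1 The Gain over the Swap Algorithm

The matrix $p$ is the same for both algorithms, so (1) gives a quantitative form of the Peskun comparison. For interior margins, the ratio of relaxation times (swap to Rectangle Loop) lies, up to a factor $1+o(1)$, between

$$\frac{mn}{(n-r_{\min})\,c_{\max}}\qquad\text{and}\qquad\frac{mn}{(n-r_{\max})\,c_{\min}} .$$

If no margin is isolated, the mixing times have asymptotically the same ratio.

**Corollary 9.** *Suppose $n_*\ge N^\delta$, and all $r_i/n$ and $c_j/m$ tend uniformly to a constant $\bar p\in(0,1)$. Then the Rectangle Loop algorithm has cutoff at $\frac18N\log N$ iterations. The swap algorithm has cutoff at $N\log N/(8\bar p(1-\bar p))$ iterations.*

*Proof.* The matrix with entries $r_i/n+c_j/m-\sum_kr_k/N$ has the given margins, so they are interior. No margin is isolated. By (3), $p_e\to\bar p$ uniformly. The weights $q_E$ tend to $4/(\bar p(1-\bar p))$ and $4$ respectively. By (1) and (2), $\Lambda$ tends to $4$ and $4\bar p(1-\bar p)$. ∎

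The experiments of [Wan20] use the margins of a matrix with independent Bernoulli$(\bar p)$ entries. Such margins satisfy the hypothesis with probability tending to one. The table compares the limiting ratio of mixing times with the ratio of successful swaps reported there for $100\times100$ matrices.

| Filled portion | 10% | 20% | 30% | 40% | 50% |
|---|---|---|---|---|---|
| Corollary 9 | 11.1 | 6.3 | 4.8 | 4.2 | 4.0 |
| Swap counts in [Wan20] | 11.8 | 6.4 | 5.3 | 4.1 | 4.0 |

### 5.2 Swap Counts and the Perturbation Score

The perturbation score is the fraction of cells that differ from the initial matrix. Its stabilization is used as a sign of mixing in [SNB+14, Wan20]. Start the chain from $\pi$, as under the null hypothesis. The equation $b_e=-\rho_e\xi_e+O(\eta)$ shows that the mean score at time $t$ is

$$\frac2N\sum_ew_e(1-e^{-\rho_et})+o(1).$$

So the mean score sees only the rates $\rho_e$ of single cells. For unequal margins, these can all be much larger than $\Lambda$.

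Fix an integer $s\ge2$, and let $m=n$ be a large multiple of $12(1+s)(1+s^2)$. Give half of the rows the weight $x_i=s$ and the other half $x_i=1/s$. Give a third of the columns each of the weights $y_j=s,1,1/s$. Take the margins of $p_{ij}=x_iy_j/(1+x_iy_j)$. They are integers and satisfy both conditions of Definition 1.

The normalized margins lie in $[1/6,5/6]$, so $4\le q_E\le144$ for both algorithms. In the formula

$$\rho_{ij}=\frac1N\sum_{k\ne i,\,l\ne j}q_{E_{ikjl}}\sqrt{w_{il}w_{kj}w_{kl}/w_{ij}},$$

keep only the terms with $x_k=x_i$ and $p_{il}=1/2$. This gives $\rho_{ij}\ge1/6-o(1)$. The stationary probability of a successful swap is $\frac1{2N}\sum_ew_e\rho_e+o(1)$, which is also bounded below independently of $s$.

Now let $v$ be supported on one column of weight $1$, with value $+1$ on one half of the rows and $-1$ on the other. With $w_0=s/(1+s)^2$, we have $\|\Pi v\|_w^2=(1-o(1))mw_0$. Only moves through this column with one row in each half contribute to $\mathcal D(v)$, and for them $F_E(p)\le w_0/s$. Hence $\Lambda\le144/s+o(1)$.

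So the relaxation and mixing times grow at least in proportion to $s$, while neither the swap count nor the mean score shows such a slowdown.

## 6 Discussion

For dense interior margins with no isolated value, the running time of either algorithm can be found to first order before any simulation. One computes the maximum-entropy matrix, solves the eigenvalue problem (1), and evaluates $mn\log(mn)/(2\Lambda)$.

The result is asymptotic, and the proof gives no useful constants for a table as small as the finch data. We have not determined the cutoff window. When some margins are isolated, parts (a) and (b) of Theorem 1 still hold, but we do not claim that the time in (b) is sharp. Sparse matrices and the Curveball algorithm are not covered, since the argument needs every cell to be flippable in order $mn$ ways by moves of bounded size. It would be interesting to know whether a similar eigenvalue problem governs those cases.
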